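\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}

\title{\Large A Short Proof of the Characterization of Reny's Weakly Sequentially Rational Equilibrium through $\varepsilon$-Perfect $\gamma$-Weakly Sequentially Rational Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reny's (1992) weakly sequentially rational equilibrium (WSRE) is a consistent assessment in which each player optimizes at every information set that her own strategy does not exclude. For finite games with perfect recall, under the usual positivity assumption on chance moves, Cao and Dang (2025) show that the WSREs are exactly the assessments obtained from $\varepsilon$-perfect $\gamma$-WSREs by letting first $\varepsilon$ and then $\gamma$ tend to zero. This paper gives a short and self-contained proof of their theorem in the same generality. One telescoping identity writes the payoff difference between two strategies as a weighted sum of local regrets. Both directions of the equivalence between global and local rationality are read off from this identity, and the two limits are then taken inside one closed set. The existence of a WSRE follows from Brouwer's fixed point theorem.
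\end{abstract}

\noindent\textbf{Keywords}: Extensive-Form Game, Weak Sequential Rationality, Consistent Assessment, Local Regret

\section{Introduction}

The sequential equilibrium of Kreps and Wilson~\cite{KW} asks each player to optimize at all of her information sets, with beliefs that are limits of Bayesian beliefs. Reny~\cite{Reny} keeps the condition on beliefs but releases a player from optimizing once she has departed from her own strategy. The resulting weakly sequentially rational equilibrium (WSRE) underlies the definition of forward induction in Govindan and Wilson~\cite{GW}, and Dilm\'e~\cite{Dilme} describes it through games with perturbed payoffs and behavioral types.

Reny's definition compares entire continuation strategies. Cao and Dang~\cite{CD} replace it with comparisons of single actions, each evaluated under an auxiliary strategy for the player's later moves. They relax these comparisons by a tolerance $\gamma$ and allow trembles of size $\varepsilon$, in the spirit of Selten~\cite{Selten} and Myerson~\cite{Myerson}. Their main result, \cite[Theorem~3]{CD}, identifies the WSREs of a finite game with perfect recall with the iterated limits of the resulting $\varepsilon$-perfect $\gamma$-WSREs. Most of the work lies in the local characterization \cite[Theorem~1]{CD}. There, one backward induction shows that the auxiliary strategy is optimal, and a second shows that the equilibrium strategy earns as much. Each passes back and forth between the assessment and an approximating sequence. A separate argument, which reuses the second induction, gives the converse. We know of no other proof of the main result. The one-shot deviation principle of Hendon et al.~\cite{HJS} and Perea~\cite{Perea} could replace the first induction, but this only moves that work into a citation, and the comparison with the equilibrium strategy remains to be made.

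This paper replaces both inductions and the converse argument by one identity. When the auxiliary strategy uses only locally best actions, the identity says that any other strategy falls short of it by exactly the expected sum of the local regrets incurred along the play. Regrets are nonnegative, so a strategy is optimal precisely when it incurs none. The only recursion left is the choice of the auxiliary strategy, and consistency enters the local characterization through a single proportionality of probabilities. The proof of the main result invokes no outside theorem.

The ingredients have precedents. The telescoping device is that of the performance difference lemma of Kakade and Langford~\cite{KL}. Related decompositions for game trees appear in Zinkevich et al.~\cite{Zinkevich} and Farina et al.~\cite{FKS}, and Tian et al.~\cite{Tian} give the exact history-by-history formula for play that starts at the root. The proportionality we need is the property of beliefs behind the preconsistency of \cite{HJS} and the updating consistency of \cite{Perea}. Comparing a weakly sequentially rational strategy with a plan that is optimal everywhere is also familiar from work on rational planning; see Battigalli et al.~\cite{BCM}. The auxiliary profile, its backward construction, and the approximating sequence of Section~\ref{sec:main} are taken from \cite{CD}. Our contribution is to run the telescoping argument from an arbitrary information set under consistent beliefs and to derive the characterization from it.

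Section~\ref{sec:local} proves the identity and the local characterization. Section~\ref{sec:main} proves the main result and deduces existence. Section~\ref{sec:ex} works through two small games, and Section~\ref{sec:end} concludes.

\section{\large A Characterization of WSRE through Local Regrets for a Given Consistent Assessment}\label{sec:local}

\subsection{Preliminaries}

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall in which every chance move that precedes a player's move has positive probability.\footnote{The assumption on chance is implicit in \cite{CD}. Without it, no assessment with positive beliefs obeys Bayes' rule at a totally mixed profile, so there is no $\varepsilon$-perfect $\gamma$-WSRE.} Table~\ref{tab} lists the notation. A history counts as a prefix of itself, and an empty product equals one.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab}
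\begin{tabular}{l|l}
\hline
Symbol & Meaning\\ \hline
$Z$, $u^i$ & Set of terminal histories, and player $i$'s payoff on it\\
$\I_i$, $A(I)$ & Information sets of player $i$, and actions available at $I$\\
$ha$ & History $h$ followed by action $a$\\
$\beta=(\beta^i,\beta^{-i})\in\triangle$ & Behavioral strategy profile; $\beta>0$ means totally mixed\\
$\beta_I(a)$ & Probability of action $a$ at $I$\\
$\mu$ & Belief system, that is, a distribution on each information set\\
$\omega(g,h|\beta)$ & Product of the probabilities of all moves from a prefix $g$ to $h$\\
$\omega(h|\beta)$, $\omega(I|\beta)$ & $\omega(\emptyset,h|\beta)$ and $\sum_{h\in I}\omega(h|\beta)$\\ \hline
\end{tabular}
\end{table}

Player $i$'s \emph{record} at a history is the ordered list of her earlier moves $(K,a)$, where $K\in\I_i$ and $a\in A(K)$. Perfect recall means that all histories in an information set $I\in\I_i$ share one record. In particular, a play meets $I$ at most once. Let $\D(I|\beta)$ be the product of $\beta_K(a)$ over the moves in the record of $I$.

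For $\beta>0$, the Bayesian belief system $\mu(\beta)$ gives $h\in I$ the probability $\omega(h|\beta)/\omega(I|\beta)>0$. The set $\Psi$ of \textbf{consistent assessments} is the closure of $\{(\beta,\mu(\beta)):\beta>0\}$.

Fix an assessment $(\beta,\mu)$, an information set $I\in\I_i$, and a behavioral strategy $\sigma$ of player $i$. Draw a history in $I$ according to $\mu$, and continue from it with $(\sigma,\beta^{-i})$. This play visits a history $h$ with probability
\[
p^\sigma_I(h)=\begin{cases}\mu(g)\,\omega(g,h|\sigma,\beta^{-i}) & \text{if $h$ has a prefix $g\in I$,}\\ 0&\text{otherwise.}\end{cases}
\]
It visits $J\in\I_i$ with probability $p^\sigma_I(J)=\sum_{h\in J}p^\sigma_I(h)$, so $p^\sigma_I(I)=1$. Player $i$'s expected payoff is $U_I(\sigma)=\sum_{z\in Z}p^\sigma_I(z)u^i(z)$.

\begin{definition}[\textbf{WSRE}, Reny~\cite{Reny}]\label{def:wsre}
An assessment $(\beta,\mu)\in\Psi$ is a WSRE if $\beta^i$ maximizes $U_I$ for each player $i$ and each $I\in\I_i$ with $\D(I|\beta)>0$.
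\end{definition}

Now add an auxiliary profile $\tau\in\triangle$ and write $x=(\beta,\mu,\tau)$. Let $v^i(h)$ be player $i$'s expected payoff when play starts at $h$ and follows $(\tau^i,\beta^{-i})$. For $I\in\I_i$ and $a\in A(I)$, the value and the \textbf{local regret} of $a$ are
\[
Q_I(a|x)=\sum_{h\in I}\mu(h)v^i(ha),\qquad r_I(a|x)=\max_{b\in A(I)}Q_I(b|x)-Q_I(a|x).
\]
The regret is nonnegative and continuous in $x$.

In \cite{CD}, $\tau$ is written $\tilde\beta$ and $Q_I(a|x)$ is written $u^i(a,\varrho^i_I(\beta^{-I},\tilde\beta),\mu|I)$. For $c\ge0$, some action $b$ satisfies $c\,(Q_I(b|x)-Q_I(a|x))>\gamma$ exactly when $c\,r_I(a|x)>\gamma$. The conditions of Theorem~\ref{thm:local} and Definition~\ref{def:eps} below are therefore those of \cite{CD}, with each implication written as a disjunction.

\subsection{A Regret Identity and Local Sequential Rationality}

\begin{lemma}\label{lem}
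Let $x=(\beta,\mu,\tau)$ with $(\beta,\mu)\in\Psi$. For every $I\in\I_i$ and every behavioral strategy $\sigma$ of player $i$,
\begin{equation}\label{eq:id}
U_I(\tau^i)-U_I(\sigma)=\sum_{J\in\I_i}p^\sigma_I(J)\sum_{a\in A(J)}\bigl(\sigma_J(a)-\tau_J(a)\bigr)\,r_J(a|x).
\end{equation}
\end{lemma}

\begin{proof}
Write $p=p^\sigma_I$. We first check that
\begin{equation}\label{eq:bayes}
p(h)=p(J)\mu(h)\qquad\text{for all }h\in J\in\I_i.
\end{equation}
Both sides are continuous in $(\beta,\mu)$, so we may assume that $\beta>0$ and $\mu=\mu(\beta)$. Unless $I$ equals $J$ or occurs in its record, $p$ vanishes on $J$. In the remaining case, every $h\in J$ has a prefix in $I$ and
\[
p(h)=\frac{\omega(h|\beta)}{\omega(I|\beta)}\prod_{(K,a)}\frac{\sigma_K(a)}{\beta_K(a)},
\]
where the product runs over player $i$'s moves from that prefix to $h$. By perfect recall, the product is the same for all $h\in J$. Thus $p$ is proportional on $J$ to $\omega(\cdot|\beta)$, which gives (\ref{eq:bayes}).

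Next, follow $v^i$ along the random play that defines $p$. Its initial value has mean $U_I(\tau^i)$, and its terminal value has mean $U_I(\sigma)$. The difference is the expected sum of its one-step increments. Where chance or another player moves, the increment has mean zero, because $v^i$ is computed with the same move probabilities. At $h\in J\in\I_i$, it has mean $\sum_a(\sigma_J(a)-\tau_J(a))v^i(ha)$. Hence, by (\ref{eq:bayes}),
\begin{align*}
U_I(\sigma)-U_I(\tau^i)
&=\sum_{J\in\I_i}\sum_{h\in J}p(h)\sum_{a\in A(J)}\bigl(\sigma_J(a)-\tau_J(a)\bigr)v^i(ha)\\
&=\sum_{J\in\I_i}p(J)\sum_{a\in A(J)}\bigl(\sigma_J(a)-\tau_J(a)\bigr)Q_J(a|x).
\end{align*}
Since $\sum_a(\sigma_J(a)-\tau_J(a))=0$, we may replace $Q_J(a|x)$ by $-r_J(a|x)$. This gives (\ref{eq:id}).
\end{proof}

\begin{theorem}[{Cao and Dang~\cite[Theorem~1]{CD}}]\label{thm:local}
An assessment $(\beta,\mu)\in\Psi$ is a WSRE of $\Gamma$ if and only if there is $\tau\in\triangle$ such that $x=(\beta,\mu,\tau)$ satisfies, for every information set $I$ and every $a\in A(I)$,
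\begin{itemize}
\item[(i)] $\beta_I(a)=0$ or $\D(I|\beta)\,r_I(a|x)=0$;
\item[(ii)] $\tau_I(a)=0$ or $r_I(a|x)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Some $\tau$ always satisfies (ii). Indeed, $Q_I$ depends on $\tau$ only at information sets of the same player with longer records. So we may go through the information sets in order of decreasing record length and let $\tau_I$ choose a maximizer of $Q_I$.

It now suffices to fix any $\tau$ satisfying (ii) and to show that $(\beta,\mu)$ is a WSRE if and only if (i) holds. By (ii), the identity (\ref{eq:id}) becomes
\begin{equation}\label{eq:loss}
U_I(\tau^i)-U_I(\sigma)=\sum_{J\in\I_i}\sum_{a\in A(J)}p^\sigma_I(J)\,\sigma_J(a)\,r_J(a|x).
\end{equation}
Every term is nonnegative. Thus $\tau^i$ maximizes $U_I$, and $\beta^i$ does so if and only if every term vanishes at $\sigma=\beta^i$.

$(\Rightarrow)$ Let $(\beta,\mu)$ be a WSRE and $\D(I|\beta)>0$. The terms with $J=I$ are $\beta_I(a)r_I(a|x)$, and they vanish. This is (i).

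$(\Leftarrow)$ Assume (i), and let $\D(I|\beta)>0$. If $p^{\beta^i}_I(J)>0$, then $\beta^i$ gives positive probability both to player $i$'s moves before $I$ and to her moves from $I$ to $J$. Hence $\D(J|\beta)>0$, and (i) gives $\beta_J(a)r_J(a|x)=0$ for all $a$. So every term vanishes.
\end{proof}

Taking $\tau=\beta$ in (\ref{eq:loss}) shows that a consistent assessment with no profitable one-shot deviation is sequentially rational. The one-shot deviation principle for consistent assessments is thus a by-product of the proof.

\section{\large A Proof of the Characterization through $\varepsilon$-Perfect $\gamma$-WSRE}\label{sec:main}

\begin{definition}[{\textbf{$\varepsilon$-Perfect $\gamma$-WSRE}, Cao and Dang~\cite[Definition~2]{CD}}]\label{def:eps}
Let $\varepsilon,\gamma>0$. A triple $x=(\beta,\mu,\tau)$ is an $\varepsilon$-perfect $\gamma$-WSRE if, for every information set $I$ and every $a\in A(I)$,
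\begin{itemize}
\item[(a)] $\beta_I(a)\le\varepsilon$ or $\D(I|\beta)\,r_I(a|x)\le\gamma$;
\item[(b)] $\tau_I(a)=0$ or $r_I(a|x)\le\gamma$;
\item[(c)] $\beta>0$ and $\mu=\mu(\beta)$.
\end{itemize}
A \textbf{perfect $\gamma$-WSRE} is a limit point of a sequence of $\varepsilon_k$-perfect $\gamma$-WSREs with $0<\varepsilon_k\to0$.
\end{definition}

\begin{theorem}[{Cao and Dang~\cite[Theorem~3]{CD}}]\label{thm:main}
An assessment $(\beta,\mu)$ is a WSRE of $\Gamma$ if and only if, for some $\tau\in\triangle$, the triple $(\beta,\mu,\tau)$ is a limit point of a sequence of perfect $\gamma_q$-WSREs with $0<\gamma_q\to0$. Moreover, for a WSRE one can choose $\tau$ so that $(\beta,\mu,\tau)$ is itself a perfect $\gamma$-WSRE for every $\gamma>0$.
\end{theorem}

\begin{proof}
Let $C$ be the set of all $(x,\varepsilon,\gamma)$ with $\varepsilon,\gamma\ge0$ that satisfy (a), (b), and $(\beta,\mu)\in\Psi$. It is built from closed sets by finitely many unions and intersections, so it is closed. Theorem~\ref{thm:local} says that $(\beta,\mu)$ is a WSRE if and only if $(x,0,0)\in C$ for some $\tau$.

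$(\Leftarrow)$ Every $\varepsilon$-perfect $\gamma$-WSRE $y$ has $(y,\varepsilon,\gamma)\in C$. As $C$ is closed, every perfect $\gamma$-WSRE $y$ has $(y,0,\gamma)\in C$. For the same reason, every limit point $x$ of perfect $\gamma_q$-WSREs with $\gamma_q\to0$ has $(x,0,0)\in C$.

$(\Rightarrow)$ Take $x=(\beta,\mu,\tau)$ as in Theorem~\ref{thm:local}. By consistency, there are $\beta^k>0$ with $x^k=(\beta^k,\mu(\beta^k),\tau)\to x$. Put $\varepsilon_k=\|\beta^k-\beta\|_\infty+1/k$, and fix $\gamma>0$. For each of the finitely many pairs $(I,a)$, conditions (i) and (ii) and continuity give
\begin{align*}
\beta^k_I(a)\le\varepsilon_k\text{ for all }k\quad&\text{or}\quad\D(I|\beta^k)\,r_I(a|x^k)\to0,\\
\tau_I(a)=0\quad&\text{or}\quad r_I(a|x^k)\to0.
\end{align*}
Hence $x^k$ is an $\varepsilon_k$-perfect $\gamma$-WSRE for all large $k$. So $x$ is a perfect $\gamma$-WSRE for every $\gamma>0$, and the constant sequence $x$ serves with $\gamma_q=1/q$.
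\end{proof}

The existence of a WSRE, derived from the characterization by Kakutani's theorem in \cite[Theorem~4]{CD}, also has a short proof. Following the method of Nash~\cite{Nash}, we use Brouwer's theorem: a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

\begin{corollary}
The game $\Gamma$ has a WSRE.
\end{corollary}

\begin{proof}
Fix $0<\varepsilon<1$ and $\gamma>0$. For $\tau\in\triangle$, let $\beta_I(a)=(1-\varepsilon)\tau_I(a)+\varepsilon/|A(I)|$ and $x(\tau)=(\beta,\mu(\beta),\tau)$. Define
\[
F_I(\tau)(a)=\frac{\max\{0,\gamma-r_I(a|x(\tau))\}}{\sum_{b\in A(I)}\max\{0,\gamma-r_I(b|x(\tau))\}}.
\]
Some action has zero regret, so the denominator is at least $\gamma$. Thus $F:\triangle\to\triangle$ is continuous and has a fixed point $\tau$. There, $r_I(a|x(\tau))>\gamma$ forces $\tau_I(a)=0$ and $\beta_I(a)\le\varepsilon$. Since $\D(I|\beta)\le1$, the triple $x(\tau)$ is an $\varepsilon$-perfect $\gamma$-WSRE. The triples form a compact set, so we can take a limit point as $\varepsilon\to0$ and then one as $\gamma\to0$. Theorem~\ref{thm:main} yields a WSRE.
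\end{proof}

\section{Illustrative Examples}\label{sec:ex}

The first example shows the role of the auxiliary profile, and the second shows the role of the tolerance $\gamma$.

\begin{example}
A single player chooses at $I$ between $\mathit{Out}$, which pays $c$, and $\mathit{In}$. After $\mathit{In}$, she chooses at $J$ between $G$, which pays $2$, and $B$, which pays $0$. Let $s=\beta_I(\mathit{In})$ and $t=\beta_J(G)$. Condition (ii) makes $\tau$ choose $G$, and $B$ has regret $2$.

\noindent\textbf{Case (1)}. Let $c=1$. Then $\mathit{Out}$ has regret $1$, and (\ref{eq:loss}) reads
\[
2-U_I(\beta)=(1-s)+2s(1-t).
\]
The only WSRE has $s=t=1$. Had we evaluated actions with $\beta$ in place of $\tau$, the strategy $(\mathit{Out},B)$ would have passed condition (i).

\noindent\textbf{Case (2)}. Let $c=3$. Then $\mathit{In}$ has regret $1$, and (\ref{eq:loss}) reads
\[
3-U_I(\beta)=s+2s(1-t).
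\]
The WSREs have $s=0$ and arbitrary $t$, since the regret at $J$ then carries no weight.
\end{example}

\begin{example}
Player 1 chooses $T$ or $B$, and player 2 chooses $L$ or $R$ without observing that choice. Both receive $1$ after $(T,L)$ and $0$ otherwise. The profile $(B,R)$ with its Bayesian beliefs is a WSRE, and we may take $\tau=(B,R)$. For $k\ge2$, let $\beta^k$ put probability $1/k$ on each of $T$ and $L$. Then $B$ and $R$ have regret $1/k$, so $(\beta^k,\mu(\beta^k),\tau)$ is a $(1/k)$-perfect $\gamma$-WSRE once $k\ge1/\gamma$. On the other hand, $B$ has positive regret at every totally mixed profile. With $\gamma=0$, condition (a) would bound its probability by $\varepsilon$, and this WSRE would be lost.
\end{example}

\section{Conclusion}\label{sec:end}

The characterization of Cao and Dang rests on one fact. Under perfect recall and consistent beliefs, a strategy's loss at an information set equals the expected sum of the local regrets it incurs from there on, measured against an optimal auxiliary strategy. Weak sequential rationality says that a player takes no action of positive regret at an information set her own strategy permits. The parameters $\varepsilon$ and $\gamma$ relax this closed condition enough to admit the tail of any totally mixed sequence that witnesses consistency.

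\end{document}
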